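# Byzantine-Robust Gossip: A Short Proof of Descent under Global Clipping

Claude

*Autonomous unpublished manuscript*

## Abstract

Clipping messages limits the harm that faulty devices can do to gossip averaging. Gaucher, Dieuleveut and Hendrikx state that, under their *Global Clipping Rule*, the squared error of the honest nodes decreases at every step. We replace the five lemmas of their proof with one short lemma, which rests on a triangle inequality on each edge. The theorem is false as printed, as two small examples show. We prove it under a weaker form of a condition on the threshold that the original proof also uses. Our step sizes include the printed ones whenever the attack parameter is at most $(\sqrt5-1)/2$. Above this value the printed step size fails, and ours is asymptotically optimal.

## 1 Introduction

Gossip algorithms let a network of devices compute an average without a server (Boyd et al., 2006). They are fragile: one *Byzantine* device (Lamport et al., 1982), free to send any message, can move the outcome anywhere. A common defense is to clip the difference between neighbors before using it.

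Let the honest nodes form a connected graph $\mathcal G_h=(\mathcal V_h,\mathcal E_h)$ with $n\ge2$ nodes and $m$ edges, and let $b$ further edges join them to Byzantine nodes. Honest node $i$ holds $x_i^t\in\mathbb R^d$ at time $t$, and seeks the average $\bar x^0$ of the honest inputs $x_j^0$. The error is
$$e_t=\sum_{i\in\mathcal V_h}\|x_i^t-\bar x^0\|^2 .$$

Gaucher et al. (2024) study EdgeClippedGossip, which has a step size $\eta>0$ and clips every edge at the same threshold $\tau^t\ge0$. They measure the strength of the adversary by a number $\Delta$, and choose thresholds by a Global Clipping Rule (GCR). Both are recalled below. Their main result, Theorem 1, asserts that if $\Delta<1$, the GCR holds and
$$\eta\le\frac1{(1+m(1-\Delta))\,\mu},\tag{Step}$$
where $\mu$ is the largest Laplacian eigenvalue of $\mathcal G_h$, then
$$e_{t+1}\le e_t-\eta\sum_{(i\sim j)\in\mathcal E_h}\|x_i^t-x_j^t\|^2\,\mathbb 1_{\|x_i^t-x_j^t\|\le\tau^t}.\tag{Descent}$$
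Their main text squares the norm inside the indicator. We treat this as a misprint, since it is not homogeneous and does not match the restatement in their appendix.

**Related works.** Clipping was used for robust aggregation by Karimireddy et al. (2021), and for gossip by He et al. (2022). Gaucher et al. (2025) analyze node-wise thresholds, which give consensus but may let the error grow over several steps. Total variation penalties also bound the influence of each edge (Ben-Ameur et al., 2013; Peng et al., 2020).

The only earlier argument for (Descent) that we know is Appendix B.2 of Gaucher et al. (2024). From it we keep the split into bias and variance, the bias estimate, the rewriting of the attack as a flow on honest edges, and the idea of paying for second-order terms with one edge at the threshold. Completing the square, as we do, is standard in the analysis of inexact gradient steps (e.g. Li et al., 2021). All our statements about Gaucher et al. (2024) concern the arXiv text, which we have not compared with the journal version.

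**Contributions.** We (i) give a short, self-contained proof of (Descent) that covers every case established by the original argument, as well as smaller thresholds. We (ii) show that the printed statement needs two corrections, one on the threshold and one on the step size for large $\Delta$. Finally, (iii) we obtain from the same lemma a bound that holds for all thresholds and all $\eta\le1/\mu$.

**Notations.** Norms and inner products are Euclidean for vectors and Frobenius for matrices. A matrix $M$ has rows $M_k$ and pseudo-inverse $M^\dagger$, and $\|M\|_{\infty,2}=\max_k\|M_k\|$. The matrix $\overline M$ is obtained by replacing each row with the average row. We write $u\wedge v=\min(u,v)$, and $\mathbf 1$ for the all-ones vector.

## 2 EdgeClippedGossip

This section recalls the algorithm and puts it in matrix form.

**Setting.** Let $X^t\in\mathbb R^{n\times d}$ have rows $x_i^t$, $i\in\mathcal V_h$. Let $C_h\in\mathbb R^{n\times m}$ be an oriented incidence matrix of $\mathcal G_h$, so that $C_hC_h^T$ is its Laplacian. By connectivity, the range of $C_h$ is $\mathbf 1^\perp$. Hence, for all $F$ and $M$,
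$$\overline{C_hF}=0,\qquad \|C_hF\|^2\le\mu\|F\|^2,\qquad C_hC_h^\dagger M=M-\overline M.\tag{1}$$
The matrix $C_b\in\{0,1\}^{n\times b}$ has one column per Byzantine edge, with a single $1$ at its honest endpoint.

**Update.** Let $\operatorname{Clip}(x;\tau)=(\|x\|\wedge\tau)\,x/\|x\|$, with $\operatorname{Clip}(0;\tau)=0$. It acts row by row on matrices. Each honest node computes
$$x_i^{t+1}=x_i^t-\eta\sum_{j\sim i}\operatorname{Clip}(x_i^t-x_j^t;\tau^t),$$
where a Byzantine node may send any value on each of its edges. Equivalently,
$$X^{t+1}=X^t-\eta\,C_h\operatorname{Clip}(C_h^TX^t;\tau^t)+\eta\tau^tC_bU^t,\qquad\|U^t\|_{\infty,2}\le1,\tag{2}$$
where the adversary chooses $U^t\in\mathbb R^{b\times d}$. Its strength, written $\Delta_\infty$ by Gaucher et al. (2024), is
$$\Delta=\sup_{\|U\|_{\infty,2}\le1}\|C_h^\dagger C_bU\|_{\infty,2}.$$
We assume $\Delta<1$ throughout, and set $\rho=\max(\Delta,1-\Delta)$.

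## 3 Global Clipping

We now state the rule and the descent theorem. The proof is in Appendix A.1.

### 3.1 The Global Clipping Rule

At time $t$, number the honest edges so that their lengths $r_k=\|(C_h^TX^t)_k\|$ satisfy $r_1\ge\dots\ge r_m$. Call a rank $\kappa\in\{0,\dots,m\}$ *admissible* if
$$\sum_{k\le\kappa}r_k\ \ge\ \Delta\sum_{k=1}^m r_k+\beta^t,\qquad\text{where }\ \beta^t=\eta\frac{b^2}{n}\sum_{s=0}^t\tau^s.\tag{3}$$

**Definition 1 (GCR; Gaucher et al., 2024).** The thresholds satisfy the GCR if, whenever $\tau^t>0$, the number $\kappa^t=\#\{k:r_k>\tau^t\}$ of clipped honest edges is admissible.

**Definition 2 (Anchored threshold).** The threshold $\tau^t$ is *anchored at rank* $\kappa<m$ if $\kappa$ is admissible and $\tau^t\le r_{\kappa+1}$. It is *anchored* if this holds for some $\kappa$.

**Anchoring in the original proof.** The printed theorem does not mention anchoring, but its proof assumes more. In proving their Lemma 5, Gaucher et al. (2024) take an admissible rank with
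$$\#\{k:r_k>\tau^t\}\le\kappa\le\#\{k:r_k\ge\tau^t\}-1,$$
which means $\tau^t=r_{\kappa+1}$. The last step of their proof uses this equality. Definition 2 also allows every smaller threshold.

### 3.2 Convergence result

**Theorem 1.** *Let $\tau^t$ be anchored at rank $\kappa$. If*
$$\eta\le\frac1{\big(1+\kappa(1-\Delta)^2+(m-\kappa)\Delta^2\big)\,\mu},\tag{4}$$
*then, for every attack,*
$$e_{t+1}\le e_t-\eta\sum_{k>\kappa}(r_k\wedge\tau^t)^2.\tag{5}$$
*In particular, suppose that the thresholds satisfy the GCR and that the nonzero ones are anchored. Then (Descent) holds at all times for every constant step size*
$$\eta\le\frac1{(1+m\rho^2)\,\mu}.\tag{6}$$

For $\tau^t=r_{\kappa+1}$, inequality (5) is the conclusion of the appendix version of the original theorem, and (4) is exactly the step size that its proof reaches.

**The printed step size.** The original proof ends by replacing (4) with (Step), which it takes to be stricter. This is correct for $\Delta\le(\sqrt5-1)/2$, since then $\rho^2\le1-\Delta$ and (Step) implies (6). It is also correct for every $\Delta<1$ when $\kappa\ge\Delta m$, since then
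$$\kappa(1-\Delta)^2+(m-\kappa)\Delta^2\le m(1-\Delta)(1-\Delta+\Delta^2)\le m(1-\Delta).$$
Section 4 shows that (Step) is not sufficient in general.

**Why the proof is short.** The original analysis writes the update as plain gossip plus an error due to clipping and to the attack. It expands the square, and must then recover cancellations among the first- and second-order error terms. We never separate clipping from gossip. A vector $g$ and its clipped version point the same way, so for $0\le\theta\le1$ and $\|w\|\le\Delta\tau$,
$$\big\|g-\theta\big(\operatorname{Clip}(g;\tau)-w\big)\big\|\ \le\ \|g\|-\theta\big(\|g\|\wedge\tau\big)+\theta\Delta\tau.\tag{7}$$
Squaring this triangle inequality handles both orders at once, on clipped and unclipped edges alike. What remains are two sums of real numbers.

## 4 Beyond anchored thresholds and small steps

We first show that neither correction can be dropped, and then give a bound for arbitrary thresholds. The proofs are in Appendices A.2 and A.3.

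### 4.1 Two counterexamples

Both examples have $d=1$ and thresholds in $\{0,1\}$. They therefore apply whether or not the norm in the indicator is squared.

**Proposition 1 (The GCR alone is not enough).** *Let $\mathcal G_h$ be a triangle and $b=1$, so that $\Delta=1/3$. For every $\eta>0$, there are inputs, an attack and thresholds satisfying the GCR such that $e_{T+1}>e_T$ for some $T$.*

**Proposition 2 (The constant in (6) is sharp for $\Delta>1/2$).** *Let $\Delta\in(1/2,1)$ be rational, and let $0<c<\Delta^2$. There is an instance with this value of $\Delta$ and with $\eta=1/((1+cm)\mu)$ in which the GCR holds, $\tau^0=r_2$ is anchored at rank $1$, and (Descent) fails at $t=0$.*

Taking $c=1-\Delta$ shows that (Step) is insufficient for every rational $\Delta\in((\sqrt5-1)/2,1)$, even under the convention of the original proof. Appendix A.2 gives a case with eleven honest nodes in which the error increases.

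### 4.2 Arbitrary thresholds

Let $\sigma^t=\sum_{k\le\kappa^t}r_k-\Delta\sum_kr_k-\beta^t$. The GCR says that $\tau^t\sigma^t\ge0$ for all $t$.

**Proposition 3.** *For all thresholds and all $\eta\le1/\mu$,*
$$e_{t+1}\le e_t-2\eta\sum_{k>\kappa^t}r_k^2-2\eta\tau^t\sigma^t+\eta^2\mu m\rho^2(\tau^t)^2 .$$

Under the printed hypotheses alone, (Descent) thus holds up to the last term. If the GCR is met with the margin $\sigma^t\ge\frac12\eta\mu m\rho^2\tau^t$, then (Descent) holds with twice the decrease. This needs no anchoring, and allows every $\Delta<1$ and every $\eta\le1/\mu$, including all of (Step).

## 5 Conclusion

Descent under global clipping follows from one triangle inequality per edge and a bound on the drift of the mean. The GCR pays for the drift and for the first-order effect of the attack. A second-order term remains, which an anchoring edge or a margin in the rule can absorb. The printed theorem fails because its hypotheses do not always cover this term.

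## A Proofs

### A.1 Analysis of the Global Clipping Rule (Theorem 1)

Fix $t$, and write
$$\tau=\tau^t,\qquad\theta=\eta\mu,\qquad a_k=(r_k\wedge\tau)-\Delta\tau.$$

**Lemma 1 (Edge-wise bound).** *If $\theta\le1$, then for all thresholds and attacks,*
$$e_{t+1}-e_t\le\eta\sum_{k=1}^m\big(\theta a_k^2-2r_ka_k\big)+2\eta\tau\beta^t.$$

*Proof.* The matrices $V^t=X^t-\overline{X^t}$ and $B^t=\overline{X^t}-\overline{X^0}$ are orthogonal, so $e_t=\|V^t\|^2+\|B^t\|^2$.

*Variance.* Let $G=C_h^TX^t=C_h^TV^t$ and $F=\operatorname{Clip}(G;\tau)-\tau C_h^\dagger C_bU^t$. By (1) and (2), $V^{t+1}=V^t-\eta C_hF$. Therefore
$$\|V^{t+1}\|^2-\|V^t\|^2\le-2\eta\langle G,F\rangle+\eta^2\mu\|F\|^2=\frac1\mu\sum_k\big(\|G_k-\theta F_k\|^2-r_k^2\big).$$
The rows of $\tau C_h^\dagger C_bU^t$ have norm at most $\Delta\tau$, so (7) gives $\|G_k-\theta F_k\|\le r_k-\theta a_k$. The right side is thus at most $\eta\sum_k(\theta a_k^2-2r_ka_k)$.

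*Bias.* By (1) and (2), $B^{s+1}-B^s=\eta\tau^s\,\overline{C_bU^s}$, whose norm is at most $\eta\tau^sb/\sqrt n$. Since $B^0=0$, both $\|B^t\|$ and $\|B^{t+1}\|$ are at most $(\eta b/\sqrt n)\sum_{s\le t}\tau^s$. Hence
$$\|B^{t+1}\|^2-\|B^t\|^2\le\|B^{t+1}-B^t\|\,\big(\|B^{t+1}\|+\|B^t\|\big)\le2\eta\tau\beta^t.\qquad\square$$

*Proof of Theorem 1.* Let $Q=\sum_{k>\kappa}(r_k\wedge\tau)^2$. Anchoring gives $r_k\wedge\tau=\tau$ for $k\le\kappa+1$, and so $\tau^2\le Q$. By (3),
$$\sum_kr_ka_k\ \ge\ \tau\sum_{k\le\kappa}r_k+Q-\Delta\tau\sum_kr_k\ \ge\ Q+\tau\beta^t.$$
Using $a_k^2\le(r_k\wedge\tau)^2+\Delta^2\tau^2$ for $k>\kappa$, and then $\tau^2\le Q$ and (4),
$$\sum_ka_k^2\ \le\ \kappa(1-\Delta)^2\tau^2+Q+(m-\kappa)\Delta^2\tau^2\ \le\ Q/\theta.$$
As (4) implies $\theta\le1$, Lemma 1 gives $e_{t+1}-e_t\le\eta Q-2\eta Q$, which is (5).

For the last claim, if $\tau=0$ then no node moves and (Descent) is trivial. Otherwise, let $\kappa$ be the smallest admissible rank. Then $\tau$ is anchored at $\kappa$, and (6) implies (4). The GCR gives $\kappa\le\kappa^t$, so $Q$ includes the term $r_k^2$ for every edge with $r_k\le\tau$. Thus (5) implies (Descent). $\square$

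### A.2 The counterexamples

*Proof of Proposition 1.* Attach the Byzantine edge to node 1. On the triangle $C_h^\dagger=C_h^T/3$, so $\Delta=1/3$. Choose an integer $T$ with $\eta(T+1)>4$, and set
$$R=\eta(9T+1)/4,\qquad X^0=(R,0,0)^T.$$
Take $\tau^t=1$ and $U^t=1$ for $t\le T$, and $\tau^t=0$ afterwards.

For $t\le T$ we have $\ell_t:=R-2\eta t\ge\eta(T+1)/4>1$. By induction, the edge lengths at these times are $\ell_t,\ell_t,0$, the first two edges are clipped, and
$$X^t=(R-\eta t,\ \eta t,\ \eta t)^T\qquad\text{for }t\le T+1.$$
The GCR reads $2\ell_t\ge\frac23\ell_t+\frac13\eta(t+1)$, that is $4\ell_t\ge\eta(t+1)$, which holds for $t\le T$. Finally $e_t=\frac23R^2-\frac83R\eta t+3\eta^2t^2$ for $t\le T+1$, so
$$e_{T+1}-e_T=-\tfrac83R\eta+3\eta^2(2T+1)=\tfrac73\eta^2>0.\qquad\square$$

*Proof of Proposition 2.* Choose $n\ge3$ such that $b=\Delta n$ is an integer. Let $\mathcal G_h$ be the star on $n$ nodes, so that $m=n-1$ and $\mu=n$. Attach all $b$ Byzantine edges to the center.

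By (1), $W=C_h^\dagger C_bU$ satisfies $C_hW=C_bU-\overline{C_bU}$. Reading this equation at each leaf gives $|W_k|=|\sum_jU_j|/n$ on every edge. The attack parameter is therefore $b/n=\Delta$, as required.

Let
$$R=\frac{\Delta+\eta b^2/n}{1-\Delta},$$
which exceeds $1$ because $\Delta>1/2$. Give two leaves the inputs $-R$ and $-1$, and all other nodes the input $0$. Take $\tau^0=1$, $U^0=\mathbf 1$, and $\tau^t=0$ for $t\ge1$.

The initial edge lengths are $R,1,0,\dots,0$. Thus $\kappa^0=1$, $\tau^0=r_2$, and (3) holds with equality at rank $1$. Inequality (Descent) would give $(e_1-e_0)/\eta\le-1$.

We have $X^1=X^0+\eta D$, where $D$ equals $b-2$ at the center, $1$ at the two chosen leaves, and $0$ elsewhere. Since $\bar x^0=-(R+1)/n$,
$$\langle X^0-\overline{X^0},D\rangle=-(1-\Delta)(R+1)=-1-\eta b^2/n.$$
It follows that
$$\frac{e_1-e_0}{\eta}=-2+\eta\Big((b-2)^2+2-\frac{2b^2}{n}\Big).\tag{8}$$
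As $n\to\infty$ we have $\eta\sim1/(cn^2)$, so the right side tends to $-2+\Delta^2/c>-1$. Hence (Descent) fails for large $n$. $\square$

For a concrete case, take $n=11$ and $b=10$. Then (Step) allows $\eta=1/21$, for which $R=310/21$, and (8) gives $e_1-e_0=64/4851>0$.

### A.3 Arbitrary thresholds

*Proof of Proposition 3.* By the definitions of $\kappa^t$ and $\sigma^t$,
$$\sum_kr_ka_k=\sum_{k>\kappa^t}r_k^2+\tau(\sigma^t+\beta^t).$$
Moreover $-\Delta\tau\le a_k\le(1-\Delta)\tau$, so $\sum_ka_k^2\le m\rho^2\tau^2$. Substituting both into Lemma 1 gives the result. $\square$
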